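\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of Adaptive Output Synchronization for a Class of Uncertain Nonlinear Multi-Agent Systems over Undirected Jointly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Huang's two theorems on the leader-following output synchronization of a class of uncertain nonlinear multi-agent systems, without and with matched disturbances of unknown bounds. The control laws and the assumptions are the original ones: the leader is marginally stable and detectable, the network is jointly connected, has a dwell time and is undirected among the followers, and the regressors are locally Lipschitz and locally bounded uniformly in time. The convergence of the adaptive distributed observer, which the original proof quotes, is proved here from the equality case of an energy inequality, compactness, and Gronwall's inequality. Both theorems then follow from one argument. No generalized Barbalat's lemma, observability Gramian, or nonsmooth Lyapunov theorem is needed.
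\end{abstract}

\section{Introduction}\label{Introduction}
\IEEEPARstart{I}{n} leader-following synchronization, a group of agents must track a signal that only some of them can measure. A common design has two layers. A distributed observer supplies every follower with an estimate of the leader's state, and a local controller makes the follower track this estimate. When the network is only jointly connected, it may be disconnected at every instant, and the convergence of the observer is the main difficulty.

For higher-order nonlinear followers with unknown parameters, this design was carried out in \cite{LH17} using the state of the leader. Huang \cite{Huang24} extended it to followers of different orders, to an observer that uses only the output of the leader, and to bounded disturbances with unknown bounds. The proofs in \cite{Huang24} take the existence of an observer gain and the convergence of the observer from Theorems 3.4 and 4.7 of \cite{CSH}. In the presence of disturbances, they also use the nonsmooth Lyapunov theory of \cite{SP} and a generalized Barbalat's lemma.

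Behind the observer lies a linear switched system, and systems of its type have been analyzed in several ways. In \cite{SH12}, asymptotic stability was obtained from a generalized Barbalat's lemma. Exponential stability was obtained from the theory of uniform complete observability \cite{Anderson} for single integrators in \cite{AST}, and for a related estimation problem with a neutrally stable plant in \cite{LH22}. That method bounds a Gramian from below and then transfers the bound to the coupled system. Recently, following \cite{WZF}, the paper \cite{CLH} combined products of orthogonal projections, eigenvalue bounds for the graph, and a Gramian-based gain. It also covers some unstable leaders, which we do not consider.

We prove Theorems 1 and 2 of \cite{Huang24} at full strength, together with the observer results on which they rest. There are three simplifications. First, we treat the switched system without any quantitative estimate. A solution that loses no energy over one connectivity window must be zero, and compactness turns this fact into exponential stability. The same lemma handles all three components of the observer. Second, one polynomial identity replaces the expansions in Corollary 1 and Lemma 2 of \cite{Huang24}. Third, the two theorems are proved together by the ordinary chain rule, without tracking the discontinuities of the disturbances. Apart from textbook facts on linear systems and Gronwall's inequality, the proof quotes only the existence and continuation of Filippov solutions.

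The individual devices are known. Making a contraction over each window uniform by finiteness or compactness is familiar from single-integrator consensus \cite{JLM,RB}, and is applied to products of projections in \cite{CLH}. Here we apply it directly to the transition matrix of the observer error. The quadratic energy is the usual one \cite{SH12}, and examining its equality case is in the spirit of LaSalle's principle, for which see \cite{Hespanha} in the switched setting. The adaptive Lyapunov function is that of \cite{Huang24,SL}, and the last step of our proof is Tao's argument \cite{Tao}.

Section \ref{PF} states the problem. Section \ref{OB} treats the observer, Section \ref{MR} proves the main theorem, and Section \ref{Conclusion} concludes.

{\bf Notation.} The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm, and $\col$ stacks vectors. The switching signal $\sigma(t)$ takes finitely many values and is constant on each $[t_j,t_{j+1})$, where $t_0=0$ and $t_{j+1}-t_j\geq\tau_0$ for a dwell time $\tau_0>0$. A linear system with transition matrix $\Phi$ is exponentially stable if $\|\Phi(t,\tau)\|\leq ce^{-\alpha(t-\tau)}$ for some $c,\alpha>0$ and all $t\geq\tau\geq0$.

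\section{Problem Formulation}\label{PF}
As in \cite{Huang24}, the followers and the leader are
\begin{align}
&y_i^{(r_i)}+f_i^T(x_i,t)\theta_i=u_i+d_i,\quad i=1,\dots,N,\label{plant}\\
&\dot v_0=Sv_0,\qquad y_0=Fv_0.\label{leader}
\end{align}
Here $r_i\geq1$, $u_i,y_i,y_0\in\mathbb R$, $v_0\in\mathbb R^n$, and $x_i=\col(y_i,\dots,y_i^{(r_i-1)})$. The constant vector $\theta_i\in\mathbb R^{m_i}$ is unknown. The known regressor $f_i$ is continuous in $t$, and locally Lipschitz in $x_i$ uniformly in $t\geq0$. The disturbance $d_i$ is piecewise continuous and satisfies $|d_i(t)|\leq D_i$ for an unknown constant $D_i$.

The network is a graph $\bar{\mathcal G}_{\sigma(t)}$ on the nodes $0,\dots,N$, with node $0$ as the leader. It has an edge $(j,i)$ when follower $i$ receives information from agent $j$, and $\bar{\mathcal N}_i(t)$ is the set of such $j$. Each follower runs the adaptive distributed observer
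\begin{subequations}\label{obs}
\begin{align}
\dot v_i&=S_iv_i+L_i\sum_{j\in\bar{\mathcal N}_i(t)}F(v_j-v_i),\label{obsv}\\
\dot S_i&=\mu_1\sum_{j\in\bar{\mathcal N}_i(t)}(S_j-S_i),\label{obsS}\\
\dot L_i&=\mu_2\sum_{j\in\bar{\mathcal N}_i(t)}(L_j-L_i),\label{obsL}
\end{align}
\end{subequations}
where $v_i,L_i\in\mathbb R^n$, $S_i\in\mathbb R^{n\times n}$, $\mu_1,\mu_2>0$, and $S_0=S$. The constant gain $L_0\in\mathbb R^n$ is required in \cite{Huang24} to make the system
\begin{equation}\label{nom}
\dot z_i=Sz_i+L_0\sum_{j\in\bar{\mathcal N}_i(t)}F(z_j-z_i),\quad i=1,\dots,N,
\end{equation}
with $z_0=0$, exponentially stable. We call such a gain \emph{admissible}. With $z=\col(z_1,\dots,z_N)$, system \eqref{nom} reads $\dot z=A_{\sigma(t)}z$, where $A_p=I_N\otimes S-\mathcal H_p\otimes L_0F$ and $\mathcal H_p$ is the Laplacian of $\bar{\mathcal G}_p$ without the row and the column of node $0$.

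The assumptions are those of \cite{Huang24}.

\begin{Assumption}\label{a1}
$S$ is marginally stable: its eigenvalues have nonpositive real parts, and those on the imaginary axis are semi-simple.
\end{Assumption}

\begin{Assumption}\label{a2}
$(F,S)$ is detectable: every solution of $\dot\zeta=S\zeta$ with $F\zeta\equiv0$ tends to zero.
\end{Assumption}

\begin{Assumption}\label{a3}
There are $\nu>0$ and indices $j_0<j_1<\cdots$ such that each \emph{window} $[t_{j_k},t_{j_{k+1}})$ is shorter than $\nu$, and the union of the graphs occurring in it contains a spanning tree rooted at node $0$.
\end{Assumption}

\begin{Assumption}\label{a4}
At all times, the edges between followers are undirected.
\end{Assumption}

\begin{Assumption}\label{a5}
There are functions $\phi_i:\mathbb R^{r_i}\to\mathbb R$ with $\|f_i(x_i,t)\|\leq\phi_i(x_i)$ for all $x_i$ and $t\geq0$.
\end{Assumption}

\begin{Remark}\label{rem1}
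Under Assumption \ref{a1}, $v_0$ is bounded, and some symmetric $P>0$ satisfies
\begin{equation}\label{lyap}
SP+PS^T\leq0.
\end{equation}
Indeed, in a suitable basis $S$ is block diagonal with a skew-symmetric block and a Hurwitz block. Take the identity for the first and a solution of the Lyapunov equation for the second. Under Assumption \ref{a5}, $f_i$ is bounded on $K\times[0,\infty)$ for every compact set $K$, because near any point $x^*$ we have $\|f_i(x,t)\|\leq\phi_i(x^*)+c\|x-x^*\|$ with $c$ independent of $t$.
\end{Remark}

\begin{Problem}\label{prob}
Find a control law, in which each follower uses only its own information and that of its current neighbors, with the following property. From every initial condition, the closed-loop solutions exist on $[0,\infty)$, and the errors $e_i=y_i-y_0$ satisfy $\lim_{t\to\infty}e_i^{(k)}(t)=0$ for $k=0,\dots,r_i-1$ and $i=1,\dots,N$.
\end{Problem}

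\section{Adaptive Distributed Observer}\label{OB}
We first show that admissible gains exist.

\begin{Lemma}\label{lem1}
Under Assumptions \ref{a1}--\ref{a4}, $L_0=PF^T$ is admissible for every symmetric $P>0$ satisfying \eqref{lyap}.
\end{Lemma}

\begin{Proof}
Replacing $z_i$, $S$, $F$ by $P^{-1/2}z_i$, $P^{-1/2}SP^{1/2}$, $FP^{1/2}$, we may assume that $S+S^T\leq0$ and $L_0=F^T$. By Assumption \ref{a4},
\begin{equation}\label{energy}
\frac{d}{dt}\|z\|^2=\sum_{i=1}^Nz_i^T(S+S^T)z_i-2\sum_{\{i,j\}}|F(z_i-z_j)|^2,
\end{equation}
where the last sum runs over the unordered pairs of nodes, including node $0$, that are currently joined by an edge. No term on the right is positive, so $\|z\|$ never increases.

Let $p_1,\dots,p_\ell$ be the list of values of $\sigma$ on the successive switching intervals of a window. We claim that
\begin{equation}\label{strict}
\|e^{A_{p_\ell}h_\ell}\cdots e^{A_{p_1}h_1}\|<1\quad\text{for all }h_1,\dots,h_\ell>0.
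\end{equation}
Run \eqref{nom} from time $0$ through these graphs with these durations, and suppose that the final norm equals $\|z(0)\|$. It suffices to show that $z(0)=0$.

Every term in \eqref{energy} must vanish. Thus $(S+S^T)z_i=0$ for all $i$, and $F(z_i-z_j)=0$ while $i$ and $j$ are joined. The coupling in \eqref{nom} is then zero, so $z_i(t)=e^{St}z_i(0)$ throughout the run. For an edge $(j,i)$ of the union graph, let $\zeta(t)=e^{St}(z_i(0)-z_j(0))$. The identities
\[
(S+S^T)\zeta(t)=0,\qquad F\zeta(t)=0
\]
hold while this edge is present, and hence for all $t\geq0$ by analyticity. By the first, $\|\zeta\|$ is constant. By the second and Assumption \ref{a2}, $\zeta$ tends to zero. So $z_i(0)=z_j(0)$. Following the spanning tree from $z_0=0$ gives $z(0)=0$, which proves \eqref{strict}.

Since $\ell\leq\nu/\tau_0$, only finitely many lists occur. For each of them, the norm in \eqref{strict} is continuous on the compact set $[\tau_0,\nu]^\ell$, which contains the actual durations. Hence one number $\rho\in(0,1)$ bounds the norm of the transition matrix over every window. An interval $[\tau,t]$ contains at least $q=(t-\tau-t_{j_0})/\nu-2$ whole windows, so $\|z(t)\|\leq\rho^{q}\|z(\tau)\|$.
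\end{Proof}

\begin{Remark}
If $R>0$ and $RS+S^TR=0$, then Lemma \ref{lem1} gives the gains $\mu_0R^{-1}F^T$, $\mu_0>0$. The inverse, which is missing in Remark 1 of \cite{Huang24}, is needed: for $S=\left[\begin{smallmatrix}0&1\\-4&0\end{smallmatrix}\right]$, $F=[1~~1]$ and $R=\mathrm{diag}(4,1)$, the matrix $S-RF^TF$ has determinant $-11$. This does not affect the theorems of \cite{Huang24}, which concern admissible gains.
\end{Remark}

The next lemma applies to every admissible gain, whether or not it comes from Lemma \ref{lem1}.

\begin{Lemma}\label{lem2}
Under Assumptions \ref{a1}--\ref{a4}, let $L_0$ be admissible and $\mu_1,\mu_2>0$. Then every solution of \eqref{leader} and \eqref{obs} exists and is bounded on $[0,\infty)$, and $\tilde S_i=S_i-S$, $\tilde L_i=L_i-L_0$ and $\tilde v_i=v_i-v_0$ tend to zero exponentially.
\end{Lemma}

\begin{Proof}
Equations \eqref{obsS} and \eqref{obsL} are linear, and so is \eqref{obsv} once they are solved. The solution is therefore global. Entry by entry, $\tilde S_i$ and $\tilde L_i$ obey the scalar case of \eqref{nom} in which $(S,F,L_0)$ is $(0,1,\mu_1)$ or $(0,1,\mu_2)$. They decay exponentially by Lemma \ref{lem1}.

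Next, $\tilde v=\col(\tilde v_1,\dots,\tilde v_N)$ satisfies $\dot{\tilde v}=A_{\sigma(t)}\tilde v+g$, where
\[
g_i=\tilde S_i(\tilde v_i+v_0)+\tilde L_i\sum_{j\in\bar{\mathcal N}_i(t)}F(\tilde v_j-\tilde v_i).
\]
Let $\Phi$ be the transition matrix of \eqref{nom}. As $v_0$ is bounded, we can choose $c,\alpha>0$ with $\|\Phi(t,\tau)\|\leq ce^{-\alpha(t-\tau)}$ and $\|g\|\leq ce^{-2\alpha t}(1+\|\tilde v\|)$. By variation of constants, $\psi(t)=e^{\alpha t}\|\tilde v(t)\|$ satisfies
\[
\psi(t)\leq c\psi(0)+\frac{c^2}{\alpha}+c^2\int_0^te^{-2\alpha\tau}\psi(\tau)\,d\tau.
\]
Gronwall's inequality shows that $\psi$ is bounded, and the lemma follows.
\end{Proof}

\section{Adaptive Output Synchronization and Disturbance Rejection}\label{MR}
We now recall the control laws of \cite{Huang24}. Choose Hurwitz polynomials
\[
b_i(\lambda)=\lambda^{r_i-1}+\beta_{1i}\lambda^{r_i-2}+\cdots+\beta_{(r_i-1)i},
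\]
with $b_i=1$ if $r_i=1$. Let $\eta_i=Fb_i(S_i)v_i$. The auxiliary signals of \cite{Huang24} can then be written as
\begin{align}
p_{ri}&=\eta_i-\sum_{k=1}^{r_i-1}\beta_{ki}\,y_i^{(r_i-1-k)},\notag\\
s_i&=y_i^{(r_i-1)}-p_{ri}=b_i\big(\tfrac{d}{dt}\big)y_i-\eta_i.\label{s}
\end{align}
Follower $i$ can compute $\dot p_{ri}$ from $x_i$ and the right-hand sides of \eqref{obs}. With $k_i>0$ and symmetric $\Lambda_i>0$, the control law consists of \eqref{obs} and
\begin{equation}\label{law}
\begin{split}
u_i&=f_i^T(x_i,t)\hat\theta_i-\hat D_i\sgn(s_i)-k_is_i+\dot p_{ri},\\
\dot{\hat\theta}_i&=-\Lambda_i^{-1}f_i(x_i,t)s_i,\qquad \dot{\hat D}_i=|s_i|.
\end{split}
\end{equation}
The \emph{reduced law}, intended for $d_i=0$, is obtained by fixing $\hat D_i\equiv0$ and deleting its update equation.

As in \cite{Huang24}, solutions are understood in the sense of Filippov. The closed-loop vector field is measurable and bounded on bounded sets. For such a field, a local solution exists from every initial condition, and a maximal solution that stays bounded is defined on $[0,\infty)$ \cite[\S7]{Filippov}. Solutions are locally absolutely continuous and satisfy the equations almost everywhere, with $\sgn(0)$ standing for some value in $[-1,1]$. Whatever this value is, $s_i\sgn(s_i)=|s_i|$. Under the reduced law they are ordinary solutions.

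Parts (i) and (ii) below are Theorems 1 and 2 of \cite{Huang24}.

\begin{Theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a5}, an admissible gain exists. For every admissible gain $L_0$ and all $\mu_1,\mu_2,k_i,\Lambda_i,b_i$ as above, Problem \ref{prob} is solved by the observer \eqref{obs} together with
\begin{itemize}
\item[(i)] the reduced law, if all $d_i$ are zero;
\item[(ii)] the law \eqref{law}, for all bounded piecewise continuous $d_i$.
\end{itemize}
\end{Theorem}

\begin{Proof}
The gain exists by Remark \ref{rem1} and Lemma \ref{lem1}. In case (i), take $d_i=D_i=\hat D_i=0$ in what follows. Consider any maximal solution, defined on $[0,T)$, and put $\tilde\theta_i=\hat\theta_i-\theta_i$ and $\tilde D_i=\hat D_i-D_i$. By \eqref{plant}, \eqref{s} and \eqref{law}, almost everywhere,
\begin{equation}\label{sdot}
\dot s_i=f_i^T(x_i,t)\tilde\theta_i+d_i-\hat D_i\sgn(s_i)-k_is_i.
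\end{equation}
The function $V_i=\frac12(s_i^2+\tilde\theta_i^T\Lambda_i\tilde\theta_i+\tilde D_i^2)$ is locally absolutely continuous in $t$, and almost everywhere
\begin{equation}\label{Vdot}
\dot V_i=s_id_i-D_i|s_i|-k_is_i^2\leq-k_is_i^2.
\end{equation}
Hence $s_i$, $\hat\theta_i$ and $\hat D_i$ are bounded, and $s_i$ is square integrable, on $[0,T)$.

Since $b_i(\frac{d}{dt})y_0=Fb_i(S)v_0$, equation \eqref{s} gives
\begin{equation}\label{filter}
b_i\big(\tfrac{d}{dt}\big)e_i=s_i+F\big(b_i(S_i)v_i-b_i(S)v_0\big).
\end{equation}
The last term is bounded and tends to zero by Lemma \ref{lem2}. As $b_i$ is Hurwitz, $e_i,\dots,e_i^{(r_i-1)}$ are bounded if the right-hand side of \eqref{filter} is bounded, and tend to zero if it does. (The highest derivative is read off from \eqref{filter} itself.) Thus $x_i$ is bounded. The whole closed-loop state is now bounded, so $T=\infty$, and it only remains to show that $s_i\to0$.

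By Remark \ref{rem1} and \eqref{sdot}, $\dot s_i$ is essentially bounded. Therefore $\frac{d}{dt}s_i^3=3s_i^2\dot s_i$ is integrable on $[0,\infty)$, and $s_i$ has a limit. This limit is zero because $s_i$ is square integrable.
\end{Proof}

We close with two supplements. The first shows that $\dot p_{ri}$ need not be computed exactly.

\begin{Corollary}\label{cor1}
Under Assumptions \ref{a1}--\ref{a5}, Theorem \ref{main} remains true if a bounded, measurable and square integrable function $\delta_i(t)$ is added to each $u_i$.
\end{Corollary}

\begin{Proof}
Equation \eqref{sdot} gains the bounded term $\delta_i$, and \eqref{Vdot} becomes
\[
\dot V_i\leq-k_is_i^2+s_i\delta_i\leq-\frac{k_i}{2}s_i^2+\frac{\delta_i^2}{2k_i}.
\]
So $V_i$ is still bounded and $s_i$ is still square integrable. The rest of the proof is unchanged.
\end{Proof}

\begin{Remark}
The expansion of $\dot p_{ri}$ in Lemma 2 of \cite{Huang24} uses $kS_i^{k-1}\dot S_i$ for the derivative of $S_i^k$, which can be inexact when $S_i$ and $\dot S_i$ do not commute. The discrepancy depends only on the observer, which evolves independently of the followers. Each of its terms is a product of $\dot S_i$ and bounded factors, so it decays exponentially by Lemma \ref{lem2}. Corollary \ref{cor1} therefore also covers the laws implemented with that expansion. One may even replace $\dot\eta_i$ by $Fb_i(S_i)S_iv_i$, since each neglected term contains a factor $S_j-S_i$ or $v_j-v_i$. Then $u_i$ depends only on $t$, $x_i$ and the controller state of follower $i$.
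\end{Remark}

The second supplement recovers Corollaries 2 and 3 of \cite{Huang24} by a standard eigenvector argument (cf.\ \cite{Tuna}).

\begin{Corollary}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a5}, the conclusions of Theorem \ref{main} hold for any static, possibly directed, graph that contains a spanning tree rooted at node $0$.
\end{Corollary}

\begin{Proof}
Assumptions \ref{a3} and \ref{a4} were used only through Lemma \ref{lem1}, so we reprove that lemma, again with $S+S^T\leq0$ and $L_0=F^T$. For such a graph, every eigenvalue $\gamma$ of $\mathcal H$ has positive real part \cite{HH}. After triangularizing $\mathcal H$, it suffices to show that $S-\gamma F^TF$ is Hurwitz. If $w$ is a unit eigenvector of this matrix with eigenvalue $\lambda$, then $\mathrm{Re}\,\lambda\leq-|Fw|^2\,\mathrm{Re}\,\gamma$. So $\mathrm{Re}\,\lambda\geq0$ would give $Fw=0$ and $Sw=\lambda w$, contrary to Assumption \ref{a2}.
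\end{Proof}

\section{Conclusion}\label{Conclusion}
We have reproved the output synchronization and disturbance rejection theorems of \cite{Huang24}, including the convergence of the observer, under the original assumptions and for the original control laws. The network enters only through the fact that every nonzero solution of the nominal error system, with the gain of Lemma \ref{lem1}, loses energy in every window. The argument relies on a marginally stable leader, a dwell time and, for switching graphs, undirected links between the followers. Since it uses compactness, it gives no closed-form convergence rate for the observer.

\end{document}
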